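# Exactly Unbiased Tests for Independence Screening across Types and Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** A screening rule compares predictors of different types fairly only if no active predictor is less likely to be selected than an inactive one. This requires a test of independence that is unbiased at the actual sample size, and the distance covariance permutation test is not. For variables in arbitrary separable metric spaces, we construct a randomized p-value that is uniform under independence and strictly stochastically smaller under every dependent distribution, for every $n\ge4$. It can be made asymptotically equivalent to the p-value of the distance covariance, or of any kernel covariance. The equivalence holds under each fixed null distribution with finite, nonzero feature variances, and under contiguous alternatives. The construction uses a slowly growing tuning sequence whose rate is not explicit. We also locate the dimension at which unbiasedness starts to cost power, for a balanced binary response and a Gaussian mean shift in dimension $d\to\infty$. Tests that are unbiased against all alternatives attain the optimal asymptotic maximin power if $d/n^2\to0$, and fall strictly short of it if $d/n^2\to\infty$.

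*Key words and phrases:* Distance covariance; High dimension; Sure screening; Test of independence; Unbiased test

## 1. Introduction

Many studies screen clinical scores, categorical variables, gene pathways and curves against one response. Moon and Chen (preprint) showed that estimated dependence measures cannot be compared directly in such a study. At moderate sample sizes, an inactive predictor of high dimension can outrank an active predictor of low dimension. They proposed to rank each predictor by how often a test of independence rejects on sub-samples, and proved that this separates active from inactive predictors asymptotically.

The difficulty they identified occurs at finite sample sizes, so one would like a remedy that holds there. The expected vote of a predictor is the rejection probability of the test. Exact calibration makes it equal to $\alpha$ for every inactive predictor. It is at least $\alpha$ for every active predictor precisely when the test is *unbiased*. We show that this can fail completely: the distance covariance permutation p-value can tend to one when the response is a function of the predictor.

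Existing corrections address other properties. One can remove the bias of the estimator (Székely and Rizzo, 2013), approximate its null distribution (Shen et al., 2022; Edelmann, 2026), or make that distribution free of the marginals (Shi et al., 2022). These results do not bound the power from below over all alternatives. Arguments based on Anderson's (1955) inequality give unbiasedness only in the Gaussian limit.

Exact unbiasedness is an old problem. Hoeffding (1948, Appendix) gave a negative result for rank tests of independence. Lehmann (1951) obtained unbiased nonparametric tests by applying a binomial test to small disjoint groups. For a squared covariance measure, this device needs a signal of order $n^{-1/2}$, whereas the usual test needs only $n^{-1}$. Cohen and Sackrowitz (1975) treated goodness of fit with equiprobable cells, and McCormack (2025) studied the existence of unbiased tests in multinomial models. We know of no earlier omnibus test of independence that is exactly unbiased and retains the local power of the distance covariance test of Székely et al. (2007).

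In Section 2, we construct such a test, unbiased at all levels simultaneously. The main step is an unbiased version of the sign-flip test that loses no asymptotic power, uniformly over distributions whose effective dimension is of smaller order than the squared sample size. In Section 3, we show in a Gaussian two-class model that this order cannot be improved. Section 4 discusses the limitations. All proofs are in the appendix.

## 2. Unbiased independence screening method

Consider a response $Y$ and predictors $X_1,\ldots,X_p$, each with values in its own separable metric space. A predictor is *inactive* if it is independent of $Y$, and *active* otherwise. Let $\mathcal A$ be the set of active indices.

A p-value $\hat q$ for a pair $(X,Y)$ is a function of an i.i.d. sample and of independent auxiliary random variables. We call it *unbiased* if the following conditions hold.

(U1) If $X$ and $Y$ are independent, then $\hat q$ is uniform on $[0,1]$.

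(U2) For every joint distribution and every $\alpha\in(0,1)$, $P(\hat q\le\alpha)\ge\alpha$.

It is *strictly unbiased* if the inequality is strict for every dependent distribution. Permutation calibration does not deliver (U2), even approximately.

**Proposition 1.** *For each $m$ there is a dependent distribution on $\mathbb R^{m^3+1}\times\{0,1\}$, with $Y$ a function of $X$, such that the permutation p-value of the empirical distance covariance $\mathrm{dCov}^2_m$ from $m$ observations tends to one in probability as $m\to\infty$.*

The expected vote of this active predictor tends to zero at every fixed level.

### 2.1 An unbiased sign-flip test

Let $\xi_1,\ldots,\xi_N$ be i.i.d. in the unit ball of a separable Hilbert space. The null hypothesis in this subsection is *symmetry*: $\xi_1$ and $-\xi_1$ have the same distribution. With independent uniform signs $\epsilon_i$, the sign-flip p-value is
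$$q_N^{\rm sf}=P\Big(\Big\|\sum_i\epsilon_i\xi_i\Big\|\ge\Big\|\sum_i\xi_i\Big\|\ \Big|\ \xi_1,\ldots,\xi_N\Big).$$
If $\xi_i$ is the scaled difference between the kernel features of a case and a control, this is the paired kernel two-sample test. Define the *effective dimension* $D=1/\mathbb E\langle\xi_1,\xi_2\rangle^2$. It equals $d$ for the uniform distribution on the unit sphere of $\mathbb R^d$.

Fix a sequence $1\le D_N=o(N^2)$, and put $\eta=(D_N/N^2)^{1/8}$. Let
$$K(x,y)=\frac18\sum_{j\ge0}\frac{\langle x,y\rangle^j}{(j+1)^2},\qquad h(x,y)=\frac{K(x,y)-K(x,-y)}2. \tag{2.1}$$
For an integer $B\ge1$, we define a p-value $q_N$ in three steps.

1. Replace each $\xi_i$ by $\eta\xi_i$. Set aside the last $\lceil N\sqrt\eta\rceil$ vectors as a pilot sample, and let $M$ be the number remaining. Let $\hat s^2$ be the average of $h(\xi_i,\xi_j)^2$ over distinct pilot pairs, and put $\tau=\min\{\eta,1/(M\hat s)\}$.

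2. Put $\epsilon_{i0}=1$, draw independent uniform signs $\epsilon_{ib}$ for $1\le b\le B$, and compute
$$T_b=\tau\sum_{i<j\le M}\epsilon_{ib}\epsilon_{jb}\,h(\xi_i,\xi_j),\qquad 0\le b\le B. \tag{2.2}$$

3. Draw independent $\Lambda_0,\ldots,\Lambda_B$ with density $(1-\cos x)/(\pi x^2)$. Let $J$ be the rank, from the top, of $T_0+\Lambda_0/B$ among all the $T_b+\Lambda_b/B$. Return $q_N=(J-U)/(B+1)$, where $U$ is uniform on $[0,1]$.

**Theorem 1.** *There is a sequence $B=B_N\to\infty$, depending only on $(D_N)$, for which the following hold. We set $q_N=U$ for finitely many initial values of $N$.*

*(a) For every $N$, every distribution on the unit ball and every $\alpha\in(0,1)$, $P(q_N\le\alpha)\ge\alpha$. Equality holds for symmetric distributions.*

*(b) Uniformly over all distributions with $D\le D_N$, we have $q_N\le q_N^{\rm sf}+o_P(1)$. Uniformly over the symmetric ones among them, $q_N=q_N^{\rm sf}+o_P(1)$.*

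**Remark 1.** A normal approximation cannot prove (a), because an alternative can be much closer to the null than the approximation error. We need an error that is small *relative to the signal*. The higher powers in (2.1) provide this. They are negligible for the null distribution, but they make the function space of $K$ closed under multiplication. Every nonlinear error term is then controlled by the same distance from symmetry that the statistic detects.

### 2.2 Variables of arbitrary types

Let $\varphi$ and $\psi$ be measurable maps from the sample spaces of $X$ and $Y$ into separable Hilbert spaces. Write $\varphi_i$ and $\psi_i$ for their values at observation $i$. For a set $I$ of observations, put
$$S_I=|I|^{-1/2}\sum_{i\in I}(\varphi_i-\bar\varphi_I)\otimes(\psi_i-\bar\psi_I),\qquad \mathcal T_n=\|S_{\{1,\ldots,n\}}\|^2,$$
where bars denote averages over $I$. Up to a constant, $\mathcal T_n$ includes $n\,\mathrm{dCov}_n^2$ and the Hilbert–Schmidt independence statistics (Lyons, 2013; Sejdinovic et al., 2013).

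Call a distribution a *regular null* if $X$ and $Y$ are independent and both features have finite, nonzero variance. For the Euclidean distance covariance, this means nonconstant variables with finite first moments. Under a regular null, $\mathcal T_n$ has a continuous limiting distribution function $F_0$, and the usual asymptotic p-value is $1-F_0(\mathcal T_n)$.

We also fix features $\varphi^\circ,\psi^\circ$ of norm at most one such that
$$\rho^\circ=\|\mathbb E(\varphi^\circ-\mathbb E\varphi^\circ)\otimes(\psi^\circ-\mathbb E\psi^\circ)\|^2$$
vanishes only under independence. They always exist. On each space, take $(2^{-j}1_{A_j})_{j\ge1}$ for a countable algebra $(A_j)$ generating the Borel sets.

The p-value $\hat q_n$ is built as follows.

1. Following Lehmann (1951), form $n_0=\lceil n/(4\log n)\rceil$ disjoint quadruples. Put $\Xi_{ij}=(\varphi^\circ_i-\varphi^\circ_j)\otimes(\psi^\circ_i-\psi^\circ_j)/4$. For each quadruple $(i,j,k,l)$, draw a Bernoulli variable with success probability $(1+\langle\Xi_{ij},\Xi_{kl}\rangle)/2$. Let $q^\circ$ be the randomized upper-tail binomial p-value for success probability $1/2$.

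2. Split the other observations into blocks $I_0,\ldots,I_N$ of size $r$, the largest integer with $r!\le n^{1/3}$, discarding any remainder. Let $\pi_a$ be the distribution of $S_{I_a}$ under permutations of the responses within block $a$. Let $\nu$ be the equal mixture of $\pi_0$ and its reflection.

3. For $a\ge1$, take a coupling of $\pi_a$ and $\nu$ that minimizes the mean squared distance. To make it unique, choose the minimizer whose probability array has the least Euclidean norm. Draw $V_a$ from this coupling, conditionally on its first coordinate being $S_{I_a}$.

4. Divide $V_1,\ldots,V_N$ by the largest norm in the support of $\nu$, with $0/0=0$. Compute $q_N$ from these vectors with $D_N=N$, or put $q_N=U$ if there are none. Return
$$\hat q_n=1-\max\{(1-q_N)^{n/(n-1)},\,(1-q^\circ)^n\}. \tag{2.3}$$

**Theorem 2.** *(Exact unbiasedness without loss of local power)*

*(a) For every $n\ge4$, $\hat q_n$ is strictly unbiased.*

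*(b) Under each fixed regular null, and under every sequence of alternatives contiguous to it, $\hat q_n-\{1-F_0(\mathcal T_n)\}\to0$ in probability.*

*(c) Under every distribution, $P(\hat q_n>n\delta_n)\le\delta_n$, where $\delta_n=\exp\{-n(\rho^\circ)^2/(512\log n)\}$.*

Parts (a) and (c) need no condition on moments or dimension. Write $\hat q_{k;n}$ and $\rho_k^\circ$ for the quantities belonging to $(X_k,Y)$. Part (a), and a union bound with part (c), give the following.

**Corollary 1.** *Let the predictors have any types and any mutual dependence.*

*(a) For every $n\ge4$ and $\alpha\in(0,1)$, the rule $\hat q_{k;n}\le\alpha$ selects each inactive predictor with probability $\alpha$ and each active predictor with larger probability. The same holds for the expected vote on sub-samples of any size $m\ge4$.*

*(b) (Sure screening property) Suppose that $\min_{k\in\mathcal A}\rho_k^\circ\ge c_1n^{-\kappa}$ with $c_1>0$ and $0\le\kappa<1/2$, and that $\log p=o(n^{1-2\kappa}/\log n)$. Then $\{k:\hat q_{k;n}\le1/(np)\}=\mathcal A$ with probability tending to one.*

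**Remark 2.** Four observations are necessary. Take two product distributions $P,Q$ with full support on a $2\times2$ table that differ in both marginals. The power of an unbiased test at $(1-t)P+tQ$ is a polynomial in $t$ of degree at most $n$, with local minima at $0$ and $1$. It is therefore constant if $n\le3$, although the mixtures with $0<t<1$ are dependent.

## 3. Growing dimension

Theorem 2(b) concerns a fixed null distribution. We now let the dimension grow. A level-$\alpha$ test of independence on $\mathbb R^d\times\{-1,1\}$ is *unbiased* if its power is at least $\alpha$ against every dependent distribution. We evaluate power in the model
$$P(Y=\pm1)=\tfrac12,\qquad X\mid Y\sim N(Y\mu,I_d),\qquad n\|\mu\|^2=\theta\sqrt{2d}. \tag{3.1}$$
This is the standard detection scale for a dense mean difference (Bai and Saranadasa, 1996; Chen and Qin, 2010).

For a given test, consider its minimum power over the directions of $\mu$. Let $\beta_n^*$ be the supremum of this quantity over level-$\alpha$ tests of independence, and let $\beta_n^{\rm u}$ be the supremum over the unbiased ones. Write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

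**Theorem 3.** *Fix $\alpha\in(0,1)$ and $\theta>0$, and let $n,d\to\infty$. Then $\beta_n^*\to\Phi(\theta-z_\alpha)$.*

*(a) If $d/n^2\to0$, then $\beta_n^{\rm u}\to\Phi(\theta-z_\alpha)$.*

*(b) If $d/n^2\to\infty$, then*
$$\limsup\beta_n^{\rm u}\le\Phi(\theta-z_{\alpha/2})+\Phi(-\theta-z_{\alpha/2})<\Phi(\theta-z_\alpha).$$

Above the threshold, an unbiased test does no better than a two-sided normal test, although the signal $\|\mu\|^2$ is nonnegative. For $\alpha=0.05$ and $\theta=2$, the attainable power drops from about $0.64$ to at most $0.52$.

The cause is a trace constraint. Unbiasedness makes the second derivative of the power function positive semidefinite, and the boundedness of the test limits its trace to order $n^2$. That trace has to be shared among $d$ directions.

## 4. Discussion

Active and inactive predictors of all types can be put in the correct stochastic order at every sample size from four onward. For a fixed regular null, this costs no local asymptotic power relative to the distance covariance test. In model (3.1), a cost appears when the dimension passes the order $n^2$, and no test can avoid it.

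These results establish what is attainable, and they are not yet a practical procedure. The p-values are randomized, the blocks grow slowly, and the sequence $B_N$ comes from a compactness argument. Corollary 1(a) compares marginal selection probabilities and does not describe the joint ranking of correlated predictors.

We do not know whether the bound in Theorem 3(b) is attained, or what happens when $d/n^2$ tends to a constant. We also have not proved an analogue of Theorem 3(a) for general responses.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc. 6*, 170–176.

Bai, Z. and H. Saranadasa (1996). Effect of high dimension: by an example of a two sample problem. *Statist. Sinica 6*, 311–329.

Chen, S. X. and Y.-L. Qin (2010). A two-sample test for high-dimensional data with applications to gene-set testing. *Ann. Statist. 38*, 808–835.

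Chung, E. and J. P. Romano (2013). Exact and asymptotically robust permutation tests. *Ann. Statist. 41*, 484–507.

Cohen, A. and H. B. Sackrowitz (1975). Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. *Ann. Statist. 3*, 959–964.

Edelmann, D. (2026). Approximating the null distribution of generalized distance covariance. arXiv:2608.23793.

Hoeffding, W. (1948). A non-parametric test of independence. *Ann. Math. Statist. 19*, 546–557.

Hoeffding, W. (1951). A combinatorial central limit theorem. *Ann. Math. Statist. 22*, 558–566.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist. 23*, 169–192.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc. 58*, 13–30.

Lehmann, E. L. (1951). Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist. 22*, 165–179.

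Lyons, R. (2013). Distance covariance in metric spaces. *Ann. Probab. 41*, 3284–3305.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv preprint.

Moon, H. and K. Chen (preprint). Frequent-voting independence screening for data of different types or different dimensions. *Statist. Sinica*, doi:10.5705/ss.202023.0070.

Rotar', V. I. (1979). Limit theorems for polylinear forms. *J. Multivariate Anal. 9*, 511–530.

Sejdinovic, D., B. Sriperumbudur, A. Gretton, and K. Fukumizu (2013). Equivalence of distance-based and RKHS-based statistics in hypothesis testing. *Ann. Statist. 41*, 2263–2291.

Shen, C., S. Panda, and J. T. Vogelstein (2022). The chi-square test of distance correlation. *J. Comput. Graph. Statist. 31*, 254–262.

Shi, H., M. Drton, and F. Han (2022). Distribution-free consistent independence tests via center-outward ranks and signs. *J. Amer. Statist. Assoc. 117*, 395–410.

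Székely, G. J. and M. L. Rizzo (2013). The distance correlation t-test of independence in high dimension. *J. Multivariate Anal. 117*, 193–213.

Székely, G. J., M. L. Rizzo, and N. K. Bakirov (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist. 35*, 2769–2794.

Wang, R. and W. Xu (2022). An approximate randomization test for the high-dimensional two-sample Behrens–Fisher problem under arbitrary covariances. *Biometrika 109*, 1117–1132.

Zhu, C., X. Zhang, S. Yao, and X. Shao (2020). Distance-based and RKHS-based dependence metrics in high dimension. *Ann. Statist. 48*, 3366–3394.

## Appendix A: Proof

We use the following criterion of Hoeffding (1952). Suppose that two conditionally i.i.d. randomized copies of a statistic converge jointly to independent variables with a continuous distribution function $H$. Then the randomization distribution function converges uniformly to $H$ in probability. The same holds for the empirical distribution function of any diverging number of copies.

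### Proof of Proposition 1

*Proof.* The example combines the linearization of distances in high dimension (Zhu et al., 2020) with a mismatch between sampling and permutation variances (Chung and Romano, 2013).

Let $Y$ be Bernoulli with mean $m^{-2/3}$, and let $V=(1-Y)\epsilon$ for an independent uniform sign $\epsilon$. Let $X=(E,m^{-2}V)$, where $E$ is an independent, uniformly chosen standard basis vector of $\mathbb R^{m^3}$. Then $Y=1\{V=0\}$.

With probability tending to one, the sampled basis vectors are distinct. The distance between observations $i\ne j$ is then $\sqrt2+m^{-4}(V_i-V_j)^2/\sqrt8+O(m^{-8})$. The doubly centered response distances are $-2\tilde Y_i\tilde Y_j$, where $\tilde Y_i=Y_i-\bar Y$. Uniformly over permutations $\pi$ of the responses,
$$m^2\,\mathrm{dCov}_m^2=2\sqrt2\sum_i\tilde Y_i^2+\sqrt2\,m^{-4}\Big\{\Big(\sum_iV_iY_{\pi(i)}-\bar Y\sum_iV_i\Big)^2+O(m^{-2})\Big\}.$$
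Here $\bar Y\sum_iV_i=O_P(m^{-1/6})$. The integer $\sum_iV_iY_{\pi(i)}$ is zero for the identity. For a uniform $\pi$, it is a sum of $(1+o_P(1))m^{1/3}$ independent signs, so it is nonzero with probability tending to one. Thus all but an $o_P(1)$ fraction of the permutations give a larger statistic than the observed one. □

### Three lemmas

In these lemmas, $B$ is fixed, $\tau\in(0,1]$ is deterministic, and $\xi_1,\ldots,\xi_M$ are i.i.d. with an arbitrary distribution $P$ on the unit ball. Constants in Lemmas 2 and 3 depend only on $B$.

Write $h(x,y)=\langle\chi(x),\chi(y)\rangle$, where $\chi$ is odd and $\|\chi\|\le1$. Write $\mathbb E\chi(\xi_1)=\sqrt\rho\,u$ for a unit vector $u$, and let $\Sigma=\mathbb E\chi(\xi_1)\otimes\chi(\xi_1)$. Put
$$s^2=\mathbb Eh(\xi_1,\xi_2)^2=\|\Sigma\|_{\rm HS}^2,\qquad v=M\tau s,\qquad\gamma=M^2\tau\rho,\qquad\ell=\sqrt\tau\sum_i\langle u,\chi(\xi_i)\rangle.$$
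Let $\tilde T_0$ and $\tilde\ell$ be $T_0$ and $\ell$ computed from centered features. Then
$$T_0=\tilde T_0+(1-M^{-1})(\sqrt\gamma\,\tilde\ell+\gamma/2),\qquad\ell=\tilde\ell+\sqrt\gamma. \tag{A.1}$$
The second moments of $\tilde T_0,T_1,\ldots,T_B$ are at most $v^2/2$. Also, $\mathbb E\tilde\ell^2\le v$ and $\mathbb E\tilde\ell^4\le3v^2+4\tau v$.

The first lemma is an invariance principle of a known kind (Rotar', 1979; Wang and Xu, 2022). It holds for any sequence of odd maps $\chi$ of norm at most one.

**Lemma 1.** *Suppose that $M\to\infty$, $\tau\to0$, $v\to v_*<\infty$ and $\gamma\to\gamma_*<\infty$. Along a subsequence,*
$$(T_0,T_1,\ldots,T_B,\ell)\Rightarrow(T_0^*+\sqrt{\gamma_*}\,\ell^*+\gamma_*/2,\ T_1^*,\ldots,T_B^*,\ \ell^*+\sqrt{\gamma_*}),$$
*where*
$$T_b^*=\lambda_0G_{b0}+\frac12\sum_{j\ge1}\lambda_j(G_{bj}^2-1),\qquad\ell^*=\sum_{j\ge1}\sqrt{\lambda_j}\,u_jG_{0j}.$$
*The $G_{bj}$ are independent standard normal variables, $\sum_ju_j^2\le1$, and $\mathrm{Var}(T_b^*)=v_*^2/2$. For $j\ge1$, $\lambda_j$ is the limit of the $j$-th largest eigenvalue of $M\tau\Sigma$.*

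*Proof.* The vector $(\tilde T_0,T_1,\ldots,T_B,\tilde\ell)$ is affine in each of the independent centered vectors
$$\big(\chi(\xi_i)-\sqrt\rho\,u,\ \epsilon_{i1}\chi(\xi_i),\ldots,\epsilon_{iB}\chi(\xi_i)\big).$$
Their components are uncorrelated, with covariances $\Sigma-\rho\,u\otimes u,\Sigma,\ldots,\Sigma$. Replace these vectors one at a time by Gaussian vectors with the same covariance.

Let $Z,Z'$ be corresponding components for two different indices, each either original or Gaussian. Since $\|\Sigma\|_{\rm op}\le s\le1$ and the original components have norm at most two,
$$\mathbb E\langle Z,Z'\rangle^2\le s^2,\qquad\mathbb E\langle Z,\Sigma Z\rangle^2\le Cs^3,\qquad\mathbb E\langle Z,Z'\rangle^4\le Cs^2.$$
The contribution $A$ of one index to one quadratic statistic therefore satisfies
$$\mathbb EA^2\le v^2/M,\qquad\mathbb EA^4\le C\tau^4(M^2s^3+Ms^2)=O(\tau/M).$$
Hence $\mathbb E|A|^3=O(\sqrt\tau/M)$. The contribution to $\tilde\ell$ obeys the same bound. By Taylor's formula, the replacements change the expectation of a smooth function with bounded third derivatives by $O(\sqrt\tau)$ in total.

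For Gaussian components $Z_i$, the variance of $\tau\sum_i\|Z_i\|^2$ is at most $2v^2/M$. So each quadratic statistic equals half the centered squared norm of $\sqrt\tau\sum_iZ_i$, up to $o_P(1)$. For the zeroth component, add an independent Gaussian in direction $u$ with variance $\gamma/M$. This changes the statistics by $o_P(1)$, and makes the $B+1$ sums i.i.d. with covariance $M\tau\Sigma$.

Diagonalize this operator, and pass to a subsequence on which each eigenvalue and each coordinate of $u$ converges. The $j$-th eigenvalue is at most $v/\sqrt j$. Choose a cutoff growing so slowly that the terms before it converge in $L^2$. The terms after it contribute an independent normal limit to each quadratic statistic, by Lyapunov's theorem. Their contribution to $\tilde\ell$ has vanishing variance. Now apply (A.1). □

Fix $\alpha\in\{1/(B+1),\ldots,B/(B+1)\}$. For $z\in\mathbb R^{B+1}$, let $\Psi(z)$ be the probability that $z_0+\Lambda_0/B$ is among the $\alpha(B+1)$ largest of the $z_b+\Lambda_b/B$.

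Let $\bar P$ be the symmetrization of $P$, let $\Delta=P-\bar P$, and let $P_t=\bar P+t\Delta$ for $|t|\le1$. Put
$$\beta(t)=\mathbb E_{P_t}\Psi(T_0,\ldots,T_B).$$
Under $\bar P$ the $T_b$ are exchangeable, so $\beta(0)=\alpha$. Reflecting all observations leaves the $T_b$ unchanged, so $\beta$ is even and $\beta'(0)=0$. Below, $\rho$, $u$ and $\gamma$ refer to $P$. The quantities $\Sigma$ and $s$ are the same for all $P_t$.

**Lemma 2.** *Let $T^-$ and $\ell^-$ be $(T_0,\ldots,T_B)$ and $\ell$ computed without the first two observations. If $\gamma\le1$, then uniformly in $|t|\le1$,*
$$\beta''(t)=(1-M^{-1})\gamma\,\Big\{\mathbb E_{P_t}\big[\partial_0\Psi(T^-)+(\ell^-)^2\partial_0^2\Psi(T^-)\big]+O(\sqrt\tau\,e^{Cv})\Big\}.$$

*Proof.* (i) *A multiplicative seminorm.* We have
$$\sum_{i=0}^j\frac1{(i+1)^2(j-i+1)^2}=\frac1{(j+2)^2}\sum_{i=0}^j\Big(\frac1{i+1}+\frac1{j-i+1}\Big)^2\le\frac8{(j+1)^2}.$$
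Thus $K-K^2$, and $K-h^j$ for every $j\ge1$, are power series in $\langle x,y\rangle$ with nonnegative coefficients. They are positive semidefinite kernels.

For a finite complex measure $\sigma$ and a bounded random function $f$, define
$$\|\sigma\|_K^2=\iint K\,d\sigma\,d\bar\sigma,\qquad[f]^2=\sup_{\|\sigma\|_K\le1}\mathbb E\Big|\int f\,d\sigma\Big|^2.$$
Since $\Delta$ is odd, $\|\Delta\|_K^2=\rho$. Expanding $K(x,y)=\sum_je_j(x)e_j(y)$ gives
$$\mathbb E\|f\sigma\|_K^2=\sum_j\mathbb E\Big|\int fe_j\,d\sigma\Big|^2\le[f]^2\iint K^2\,d\sigma\,d\bar\sigma\le[f]^2\|\sigma\|_K^2. \tag{A.2}$$
It follows that $[fg]\le[f][g]$ for independent $f$ and $g$. Centering does not increase $[\cdot]$, and $[\cdot]^2$ is subadditive over orthogonal random functions.

Let $\xi,\xi'$ be independent with distribution $P_t$. The Cauchy–Schwarz inequality for the kernel $h^j$ gives
$$\Big|\iint h^j\,d\sigma\,d\sigma'\Big|\le\|\sigma\|_K\|\sigma'\|_K,\qquad[\mathbb Eh(\cdot,\xi)^j]^2\le\mathbb Eh(\xi,\xi')^j. \tag{A.3}$$
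The last expectation is at most $\rho$ for $j=1$, and at most $s^2$ for $j\ge2$. Bounding the operator norm of the second-moment operator of the features of $h^j$ by its Hilbert–Schmidt norm gives
$$[h(\cdot,\xi)^j]^2\le\{\mathbb Eh(\xi,\xi')^{2j}\}^{1/2}\le s. \tag{A.4}$$

(ii) *An exponential representation.* The characteristic function of $\Lambda_b/B$ vanishes outside $[-B,B]$. Bernstein's inequality for bounded functions with bounded spectrum therefore gives $|\partial^a\Psi|\le B^{|a|}$ for every multi-index $a$.

Let $\omega_0,\ldots,\omega_B$ be independent and uniform on the complex circle of radius $2B$. Put $w_z(\omega)=\sum_a\partial^a\Psi(z)\omega^{-a}$. Then $|w_z|\le2^{B+1}$ and $\mathbb E_\omega w_z(\omega)\omega^a=\partial^a\Psi(z)$. Summing the Taylor series yields
$$\Psi(z+z')=\mathbb E_\omega\,w_z(\omega)e^{\omega\cdot z'}.$$

Let $a_{ij}=\sum_b\omega_b\epsilon_{ib}\epsilon_{jb}$, which is bounded by a constant. For $k=1,2$, put
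$$L_k(x)=\tau\sum_{i\ge3}a_{ki}h(x,\xi_i),\qquad f_k=e^{L_k}.$$
Differentiating the product measure $P_t^M$ twice gives
$$\beta''(t)=M(M-1)\,\mathbb E\Big[w_{T^-}(\omega)\iint f_1(x)f_2(y)e^{\tau a_{12}h(x,y)}\,d\Delta(x)\,d\Delta(y)\Big]. \tag{A.5}$$

(iii) *Linearizing $f_k$.* Condition on $\omega$ and on the signs of observations 1 and 2. The functions $g_i=\exp\{\tau a_{ki}h(\cdot,\xi_i)\}-1$, $i\ge3$, are then i.i.d., and $a_{ki}$ is independent of $\xi_i$. By the exponential series, (A.3) and (A.4),
$$A_1:=M[\mathbb Eg_3]\le C(\sqrt{\tau\gamma}+\tau v),\qquad A_2:=\sqrt M\,[g_3]\le C\sqrt{\tau v}.$$
Omitting the linear term from that series gives
$$\Big[\sum_ig_i-L_k\Big]\le C(M\tau^2s+\tau^2\sqrt{Ms})\le C\tau(v+\sqrt v).$$

Now expand $f_k=\prod_i\{1+\mathbb Eg_i+(g_i-\mathbb Eg_i)\}$. Products of centered factors over different index sets are orthogonal. So the sum of the terms with $j$ mean factors and $j'$ centered factors, where $j+j'\ge1$, has seminorm at most $A_1^jA_2^{j'}/(j!\sqrt{j'!})$.

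The terms with $j+j'=1$ add up to $\sum_ig_i$. Those with $j+j'\ge2$ have total seminorm at most $C(A_1+A_2)^2e^{A_1+A_2^2}$. Since $\gamma,\tau\le1$, we obtain
$$[f_k-1]+[L_k]\le C\sqrt\tau\,e^{Cv},\qquad[f_k-1-L_k]\le C\tau e^{Cv}. \tag{A.6}$$

(iv) *Conclusion.* Expand $e^{\tau a_{12}h}$ in (A.5). For the constant term, use $\int d\Delta=0$ and (A.6). For the other terms, use (A.2), (A.3) and (A.6). The double integral equals
$$\int L_1\,d\Delta\int L_2\,d\Delta+\tau a_{12}\rho,$$
up to an error whose expected modulus is at most $C\tau^{3/2}e^{Cv}\rho$. The bounded weight $w_{T^-}$ does not change the order of this error.

The weight does not involve the signs of observations 1 and 2. Averaging over those signs replaces $a_{12}$ by $\omega_0$ and $a_{1i}a_{2j}$ by $\omega_0^2$. Since $\int h(x,\xi_i)\,d\Delta(x)=\sqrt\rho\,\langle u,\chi(\xi_i)\rangle$, the main term becomes $\tau\rho\{\omega_0^2(\ell^-)^2+\omega_0\}$. Averaging against $w_{T^-}(\omega)$ completes the proof. □

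**Lemma 3.** *There are constants $c,C>0$ with the following properties.*

*(a) We always have $|\beta(1)-\alpha|\le Ce^{Cv}\min(1,\gamma)$.*

*(b) If $M\ge1/c$, $\tau\le c$ and $v\le2$, then $\beta(1)-\alpha\ge c\min(1,\gamma)$.*

*Proof.* We have $\beta(1)-\alpha=\beta''(t)/2$ for some $t\in[0,1]$. For $\gamma\le1$, part (a) follows from Lemma 2 and $\mathbb E(\ell^-)^2\le v+\gamma$. For $\gamma>1$ it is trivial. In particular, $\beta(1)=\alpha$ when $\gamma=0$.

Suppose that (b) fails. Then there is a sequence with $M\to\infty$, $\tau\to0$, $v\le2$ and $\gamma>0$ along which
$$\limsup\frac{\beta(1)-\alpha}{\min(1,\gamma)}\le0.$$
We may assume that $v$ converges and that $\gamma\to\gamma_*\in[0,\infty]$.

If $\gamma_*=\infty$, then (A.1) shows that $T_0\to\infty$ in probability, while the other $T_b$ stay tight. So $\beta(1)\to1$, a contradiction.

In the other cases, use the limits of Lemma 1 and put $F(x)=\mathbb E\Psi(x,T_1^*,\ldots,T_B^*)$. The noise density is positive almost everywhere, so $F'>0$ everywhere. By exchangeability, $\mathbb EF(T_0^*)=\alpha$.

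If $0<\gamma_*<\infty$, the limit of $T_0$ is
$$\lambda_0G_{00}+\frac12\sum_{j\ge1}\big\{(\sqrt{\lambda_j}\,G_{0j}+\sqrt{\gamma_*}\,u_j)^2-\lambda_j\big\}+\frac{\gamma_*}2\Big(1-\sum_ju_j^2\Big).$$
Shifting a centered normal variable stochastically increases its square. This limit therefore dominates $T_0^*$, and it has a larger mean. Hence $\lim\beta(1)>\alpha$, a contradiction.

If $\gamma_*=0$, apply Lemma 1 to $M-2$ observations from $P_t$, with $t$ as in the first line of this proof. The fourth moment of $\ell^-$ is bounded, so Lemma 2 gives
$$2\{\beta(1)-\alpha\}/\gamma\to\mathbb EF'(T_0^*)+\mathbb E[(\ell^*)^2F''(T_0^*)].$$
The cross terms in $(\ell^*)^2$ vanish by sign symmetry. Gaussian integration by parts gives
$$\lambda_j\mathbb E[G_{0j}^2F''(T_0^*)]=\mathbb E[(G_{0j}^2-1)F'(T_0^*)].$$
The limit is thus
$$\Big(1-\sum_ju_j^2\Big)\mathbb EF'(T_0^*)+\sum_ju_j^2\,\mathbb E[G_{0j}^2F'(T_0^*)]>0,$$
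which is again a contradiction. □

### Proof of Theorem 1

*Proof.* We apply the lemmas to the rescaled vectors, conditionally on the pilot sample. Let $N_1=N-M$.

The U-statistic with kernel $h^2$ on $k\ge2$ observations has mean $s^2$ and variance at most
$$4s^3/k+4s^2/k^2. \tag{A.7}$$
This uses $\mathbb E\langle\chi,\Sigma\chi\rangle^2\le s^3$ and $\mathbb Eh^4\le s^2$.

(a) For a symmetric distribution, $J$ is uniform, and hence so is $q_N$. In general, the distribution function of $q_N$ is linear between multiples of $1/(B+1)$. For fixed $B$, it suffices to check the levels covered by Lemma 3.

Take $N$ so large that $M\ge1/c$ and $\eta\le c$. Put $x=M\eta s$, so that $v=\min(x,s/\hat s)$. If $x\le2$, then Lemma 3(b) applies for every pilot sample.

Suppose that $x>2$. Take $k=\lceil2/s\rceil$ and $g=\lfloor N_1/k\rfloor$. By (A.7), the U-statistic on $k$ observations has second moment at most $4s^4$. As in Hoeffding (1963), write $\hat s^2$ as an average, over permutations, of means of $g$ independent such statistics. Jensen's inequality and $e^{-y}\le1-y+y^2/2$ for $y\ge0$ give
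$$\mathbb E\exp\{-g\hat s^2/(4s^2)\}\le(1-\tfrac14+\tfrac18)^g\le e^{-g/8}.$$
Since $g\ge x/(3\sqrt\eta)-1$, Markov's inequality yields
$$P(\hat s<s/2)\le e^{-g/16}\le2\exp\{-x/(48\sqrt\eta)\}.$$
Also $P(\hat s>2s)\le1/4$. So for large $N$, we have $1/2\le v\le2$ with probability at least $1/2$.

Write $\gamma=v\gamma_0$, where $\gamma_0=M\rho/s$ is deterministic. The event $v>2$ requires $\hat s<s/2$, and we always have $v\le x$. The two parts of Lemma 3 now give
$$P(q_N\le\alpha)-\alpha\ge\min(1,\gamma_0)\Big[\frac c4-2Cx\exp\Big\{Cx-\frac x{48\sqrt\eta}\Big\}\Big].$$
Since $\eta\to0$, the bracket is positive for all $x>2$ once $N\ge N_0(B)$. This threshold does not depend on the distribution. Let $B_N$ be the largest $B\le N$ with $N_0(B)\le N$, and use $q_N=U$ if there is none. This proves (a), and $B_N\to\infty$.

(b) Take any sequence of distributions with $D\le D_N$. It suffices to prove the assertions along a further subsequence of each subsequence.

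Split $h=h^{(1)}+h^{(2)}$, where $h^{(1)}(x,y)=\langle x,y\rangle/32$, and use the same superscripts for the corresponding statistics. Both kernels are odd and positive semidefinite. On the rescaled vectors, $|h^{(2)}|\le C\eta^4|h^{(1)}|$. Hence
$$s\sim\eta^2/(32\sqrt D),\qquad M\eta s\ge(1+o(1))/(32\eta)\to\infty.$$
By (A.7), $\hat s/s\to1$ and $M\tau s\to1$ in probability. We may therefore replace $\tau$ by $1/(Ms)$, which tends to zero. Then $v^{(1)}\to1$ and $v^{(2)}\to0$.

For $b\ge1$, we have $T_b^{(2)}=o_P(1)$. By (A.1),
$$T_0^{(2)}\ge\gamma^{(2)}/4-O_P\big(v^{(2)}+\sqrt{\gamma^{(2)}v^{(2)}}\big)\ge-o_P(1).$$
For symmetric distributions, $\gamma^{(2)}=0$ and $T_0^{(2)}=o_P(1)$.

If $\gamma^{(1)}\to\infty$, then $T_0\to\infty$ in probability while the other $T_b$ have bounded second moments. So $q_N\to0$, as required.

Otherwise, apply Lemma 1 to $h^{(1)}$ with two sign-flipped copies. Their limit has variance $1/2$ and a continuous distribution function $H$. The added noise is $o_P(1)$, so Hoeffding's criterion gives $q_N=1-H(T_0)+o_P(1)$.

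Including the pilot observations changes each $T_b^{(1)}$ by $o_P(1)$. Indeed, $N_1/N\to0$, and the added terms have mean $o(\gamma^{(1)})$ and variance $o(1+\gamma^{(1)})$. The resulting statistic is an increasing affine function of $\|\sum_{i\le N}\epsilon_{ib}\xi_i\|^2$, with coefficients that do not depend on the signs. Thus $q_N^{\rm sf}=1-H(T_0^{(1)})+o_P(1)$. Both assertions follow from the bounds on $T_0^{(2)}$. □

### Proof of Theorem 2

*Proof.* (a) Given block $I_0$, the vectors $V_a$ are i.i.d. under every joint distribution. Under independence, condition on the predictors and the unordered responses in block $a$. Then $S_{I_a}$ has distribution $\pi_a$, so $V_a$ has the symmetric distribution $\nu$. By Theorem 1(a), $q_N$ satisfies (U1) and (U2).

The Bernoulli variables in step 1 are i.i.d. with mean $1/2+\rho^\circ/8$. Hence $q^\circ$ is strictly unbiased, and it is independent of $q_N$. By (2.3),
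$$P(\hat q_n>\alpha)=P\{1-q_N<(1-\alpha)^{1-1/n}\}\,P\{1-q^\circ<(1-\alpha)^{1/n}\}.$$
This equals $1-\alpha$ under independence and is strictly smaller otherwise.

(b) By contiguity, it suffices to work under the regular null. Center the features, put $\zeta_i=\varphi_i\otimes\psi_i$, and let $G$ be a centered Gaussian vector with the covariance of $\zeta_1$. Direct calculation gives
$$\mathbb E\Big\|S_I-|I|^{-1/2}\sum_{i\in I}\zeta_i\Big\|^2=\frac{\mathbb E\|\zeta_1\|^2}{|I|},\qquad\mathbb E\|S_I\|^2\le\mathbb E\|\varphi_1\|^2\,\mathbb E\|\psi_1\|^2. \tag{A.8}$$
In particular, $\mathcal T_n=\|n^{-1/2}\sum_i\zeta_i\|^2+o_P(1)$, and $F_0$ is the distribution function of $\|G\|^2$.

Let $W_2$ denote the quadratic Wasserstein distance. We claim that $\mathbb EW_2^2(\pi_0,\mathcal L(G))\to0$ as $r\to\infty$.

Suppose first that the features take finitely many values. The combinatorial central limit theorem (Hoeffding, 1951) gives $\pi_0\Rightarrow\mathcal L(G)$ almost surely. The second moment of $\pi_0$ is $r/(r-1)$ times the product of the empirical feature variances. It is bounded and converges to $\mathbb E\|G\|^2$, which proves the claim in this case. For general features, approximate in $L^2$. Bilinearity and the second bound in (A.8) control the approximation error uniformly in $r$.

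Since $G$ is symmetric, the claim also holds for $\nu$. By optimality of the coupling, $\mathbb E\|V_1-S_{I_1}\|^2\to0$.

Given $I_0$, the differences $V_a-r^{-1/2}\sum_{i\in I_a}\zeta_i$ are i.i.d. and centered. Since $Nr/n\to1$, it follows that
$$N^{-1/2}\sum_{a=1}^NV_a=n^{-1/2}\sum_{i=1}^n\zeta_i+o_P(1).$$
Next, couple the $V_a$ to i.i.d. copies $G_a$ of $G$ with $\mathbb E\|V_a-G_a\|^2\to0$. Two independently sign-flipped versions of $N^{-1/2}\sum_aG_a$ converge jointly to independent copies of $G$. The same is therefore true for the $V_a$. Hoeffding's criterion gives $q_N^{\rm sf}=1-F_0(\mathcal T_n)+o_P(1)$.

With probability tending to one, $\nu$ is not concentrated at zero. It then gives mass at least $1/r!$ to a longest support vector and its negative. The normalized vectors have effective dimension at most $(r!)^2\le n^{2/3}$, which is below $N$ for large $n$. Theorem 1(b) gives $q_N=q_N^{\rm sf}+o_P(1)$. Finally, $(1-q^\circ)^n\to0$ in probability, so $\hat q_n=q_N+o_P(1)$.

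(c) By Hoeffding's inequality, the success proportion in step 1 is at least $1/2+\rho^\circ/16$, except with probability at most $\exp\{-n_0(\rho^\circ)^2/128\}\le\delta_n$. On that event, the same inequality gives $q^\circ\le\delta_n$. By (2.3), $\hat q_n\le nq^\circ$. □

### Proof of Theorem 3

*Proof.* (i) *The unrestricted optimum.* In (3.1), the vectors $Z_i=Y_iX_i$ are i.i.d. $N(\mu,I_d)$ and independent of the labels. Put
$$R=\frac{\|\sum_iZ_i\|^2/n-d}{\sqrt{2d}}.$$
Then $R\Rightarrow N(0,1)$ when $\mu=0$, and $R\Rightarrow N(\theta,1)$ under (3.1).

Let $\mathcal L_n$ be the likelihood ratio averaged over the direction of $\mu$. It is an increasing function of $R$. Comparing the two limits on intervals shows that this function converges locally uniformly to $y\mapsto e^{\theta y-\theta^2/2}$. The limit has mean one, so $\mathcal L_n$ is uniformly integrable. The Neyman–Pearson lemma gives $\limsup\beta_n^*\le\Phi(\theta-z_\alpha)$.

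For the lower bound, put $N=\lfloor n/2-n^{2/3}\rfloor$. If both classes have at least $N$ members, pair the first $N$ of each and form $\Xi_i=(X_i^+-X_i^-)/\sqrt2$. Otherwise use an independent uniform p-value. Given the labels, the $\Xi_i$ are i.i.d., and they are symmetric under independence. Their sign-flip test therefore has level $\alpha$.

Under (3.1), the pairs exist with probability tending to one, and $\Xi_i\sim N(\sqrt2\mu,I_d)$. Consider $N^{-1/2}\sum_i\Xi_i$ and two independently sign-flipped versions. Given the signs, they are jointly Gaussian, with identity covariances and cross-correlations $O_P(N^{-1/2})$. Their squared mean norms are $(\theta+o(1))\sqrt{2d}$, $o_P(\sqrt d)$ and $o_P(\sqrt d)$.

Their standardized squared norms thus converge to independent $N(\theta,1)$, $N(0,1)$ and $N(0,1)$ variables. By Hoeffding's criterion, the power tends to $\Phi(\theta-z_\alpha)$. It does not depend on the direction of $\mu$.

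(ii) *Part (a).* Use the same pairs, and apply Theorem 1 to $\xi_i=\Xi_i/\|\Xi_i\|$ with $D_N=2d$ and $0/0=0$. The resulting test is unbiased by Theorem 1(a).

Under (3.1), $\|\mu\|\to0$ because $d=o(n^2)$. All eigenvalues of $\mathbb E\xi_1\otimes\xi_1$ are $(1+o(1))/d$, so $D\sim d$. For $\Xi\sim N(te,I_d)$ with $\|e\|=1$,
$$\frac{d}{dt}\,\mathbb E\frac{\langle e,\Xi\rangle}{\|\Xi\|}=\mathbb E\,\frac{1-\langle e,\Xi\rangle^2/\|\Xi\|^2}{\|\Xi\|}\sim d^{-1/2},$$
uniformly for bounded $t$. Hence $\|\mathbb E\xi_1\|^2\sim2\|\mu\|^2/d$.

Apply Lemma 1 with $\chi(x)=x$, $M=N$ and $\tau=\sqrt D/N$. Then $v=1$, $\lambda_j=0$ for $j\ge1$, and $\gamma\to\sqrt2\,\theta$. So $T_0\Rightarrow N(\theta/\sqrt2,1/2)$, and the sign-flipped copies converge to independent $N(0,1/2)$ variables. The sign-flip test has limiting power $\Phi(\theta-z_{\alpha'})$ at every level $\alpha'$. Theorem 1(b) and part (i) complete the proof of (a).

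(iii) *Part (b).* Take any unbiased test. Apply it to $(Y_iZ_i,Y_i)$, where the $Y_i$ are uniform signs independent of i.i.d. vectors $Z_i$. Average over the labels, the auxiliary randomness and the order of the observations. This gives a symmetric function $\phi(Z_1,\ldots,Z_n)$ with values in $[0,1]$.

The pair $(Y_1Z_1,Y_1)$ is independent exactly when $Z_1$ is symmetric. Unbiasedness and continuity in total variation therefore give $\mathbb E\phi\ge\alpha$ for every distribution of $Z_1$, with equality for symmetric ones.

From now on, expectations are under $\Gamma=N(0,I_d)$. Expand the power at $(1+tf)\Gamma$, for bounded centered $f$ and small $t$ of either sign. The first derivative must vanish, so $\mathbb E(\phi\mid Z_1)=\alpha$. The second derivative must be nonnegative, so
$$A(z,z')=\mathbb E(\phi\mid Z_1=z,Z_2=z')-\alpha$$
is a positive semidefinite kernel on $L^2(\Gamma)$. Moreover, $A\le1$.

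Let $\Pi$ be the conditional expectation on a finite partition into cells $E$ of positive measure. Then
$$\mathrm{tr}(\Pi A\Pi)=\sum_E\frac1{\Gamma(E)}\iint_{E\times E}A\,d\Gamma\,d\Gamma\le1.$$
The coordinate functions $z_1,\ldots,z_d$ are orthonormal, so $0\le\sum_j\langle\Pi z_j,A\Pi z_j\rangle\le1$. Refining the partition gives $0\le\mathbb E[\phi\langle Z_1,Z_2\rangle]\le1$. Since also $\mathbb E[\phi(\|Z_1\|^2-d)]=0$, we obtain
$$0\le\mathbb E[\phi R]\le\frac{n-1}{\sqrt{2d}}\to0. \tag{A.9}$$

Let $a+by$ be the line meeting $e^{\theta y-\theta^2/2}$ at $y=\pm z_{\alpha/2}$. By strict convexity, the exponential exceeds the line exactly when $|y|>z_{\alpha/2}$. The minimum power over directions is at most
$$\mathbb E[\phi\mathcal L_n]\le a\alpha+b\,\mathbb E[\phi R]+\mathbb E(\mathcal L_n-a-bR)_+.$$
By (A.9) and uniform integrability, the right side converges, uniformly over unbiased tests, to
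$$\int_{|y|>z_{\alpha/2}}e^{\theta y-\theta^2/2}\,d\Phi(y)=\Phi(\theta-z_{\alpha/2})+\Phi(-\theta-z_{\alpha/2}).$$
This is strictly less than $\Phi(\theta-z_\alpha)$, by the uniqueness part of the Neyman–Pearson lemma. □
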